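# Sharp Convergence Rates for Stochastic Gradient Push

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Push (SGP) trains a model over directed, time-varying networks with message delays. On smooth non-convex objectives it matches the rate of parallel SGD after a transient phase. Existing bounds on this phase multiply two exponentially large quantities: the mixing time and the inverse of the smallest push-sum weight. We prove that only one exponential factor is needed, which replaces the exponential term in the known transient time by its square root. A lower bound shows that the new rate is exact up to universal constants. We also bound the error of SGP from both sides on each individual network, and remove the bounded-heterogeneity assumption when the local losses are bounded below. The algorithm is unchanged throughout.

## 1. Introduction

Data-parallel training requires many workers to keep their models close to one another. Gossip methods do this with local messages, and those built on PushSum (Kempe et al., 2003) need only one-way links. SGP (Nedić & Olshevsky, 2016) alternates a stochastic gradient step with a PushSum step. Assran et al. (2019) showed that, with $n$ nodes and $K$ iterations, it attains the non-convex rate $O(1/\sqrt{nK})$ once $K$ exceeds a network-dependent threshold, the *transient time*.

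That threshold is very large. Suppose that positive mixing weights are at least $\eta$ and that information crosses the network in $R$ iterations. A push-sum weight can then be as small as $\eta^R$, and mixing can take about $\eta^{-R}$ iterations. Existing analyses pay the fourth power of the product of the two penalties, namely $\eta^{-8R}$.

This paper has three contributions.

1) We show that the two penalties do not multiply. This gives the conclusion of Assran et al., with the same step-size and constant, after a transient whose exponential factor is $\eta^{-4R}$. For losses bounded below, no heterogeneity bound is needed.

2) We bound the worst-case error of SGP above and below on every given network. The noise terms always match, and on periodic networks the heterogeneity term matches up to an exponentially small remainder.

3) We determine the worst-case rate, iteration complexity and transient time over all networks with given mixing parameters.

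For example, consider strongly connected time-varying digraphs with weights at least $1/n$ and no delays. The previous worst-case guarantee on the transient time was $n^{(8+o(1))n}$. The true value is $n^{(4+o(1))n}$.

## 2. Preliminaries

**Problem formulation.** Node $i\in[n]$ has stochastic gradient access to $f_i:\mathbb R^d\to\mathbb R$. The nodes seek a stationary point of $f=\frac1n\sum_i f_i$, where $f^*=\inf f>-\infty$.

**Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. For a possibly random sequence $v=(v_k)$ and array $u=(u_i^k)_{i\in[n],k\ge0}$, put

$$\|v\|_K^2=\frac1K\sum_{k<K}\mathbb E\|v_k\|^2,\qquad \|u\|_K^2=\frac1{nK}\sum_{k<K}\sum_i\mathbb E\|u_i^k\|^2,\qquad \langle u\rangle_k=\frac1n\sum_i\|u_i^k\|.$$

## 3. Stochastic Gradient Push

A *network* is a deterministic sequence of column-stochastic matrices $P^k$ with positive diagonals, together with a delay in $\{0,\dots,\tau\}$ for each message between distinct nodes.

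**Message delays.** Following Assran et al., we give node $i$ buffers $(i,1),\dots,(i,\tau)$ and write $(i,0)=i$. A message with delay $t$ is deposited in $(i,t)$. At each iteration, buffer $(i,t)$ passes its contents to $(i,t-1)$. This yields column-stochastic matrices $\mathbf P^k$ on the set $\Omega$ of nodes and buffers. Vectors indexed by nodes, including the all-ones vector $\mathbf 1$, are extended by zero to $\Omega$.

**The iteration.** Start from arbitrary $x_i^0$ and from $w^0=\mathbf 1$. SGP and its delayed version, Overlap SGP, compute

$$z_i^k=x_i^k/w_i^k,\qquad g_i^k=\nabla f_i(z_i^k)+\xi_i^k,\qquad x^{k+1}=\mathbf P^k(x^k-\gamma g^k),\qquad w^{k+1}=\mathbf P^kw^k,$$

where $\xi_i^k$ is the sampling error. Let $\bar x^k=\frac1n\sum_{m\in\Omega}x_m^k$ and $\Phi(k,s)=\mathbf P^{k-1}\cdots\mathbf P^s$.

**The response of the network.** For nodes $i,j$ and times $s<k$, define

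$$A_{ij}(k,s)=\frac{\Phi_{ij}(k,s)}{w_i^k}-\frac1n,\qquad (\mathcal Au)_i^k=\sum_{s<k}\sum_{j\in[n]}A_{ij}(k,s)u_j^s.$$

The operator $\mathcal A$ maps inputs at the nodes to the disagreement they cause.

## 4. Theoretical Guarantees

We use three assumptions.

1. *(Smoothness)* Each $\nabla f_i$ is $L$-Lipschitz.
2. *(Noise and heterogeneity)* Given the past, the $\xi_i^k$ are independent across nodes, with mean zero and second moment at most $\sigma^2$. Also, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
3. *($(R,\theta)$-mixing)* For some integer $R\geq1$ and $\theta\in(0,1]$, we have $\Phi_{im}(s+R,s)\ge\theta/n$ and $w_i^s\ge\theta$ for all $s\ge0$, $i\in[n]$ and $m\in\Omega$.

For $s\ge R$, the second inequality in Assumption 3 follows from the first.

Let $\mathcal N(\eta,B,\tau)$ be the class of networks with delays at most $\tau$, positive weights at least $\eta$, and a strongly connected union graph over each window $[lB,(l+1)B)$. This is the setting of the proof of Assran et al. Such a network satisfies Assumption 3 with $\theta=\eta^R$, for any $R$ that makes the node rows of every $\Phi(s+R,s)$ positive. The choice $R=nB(1+\lceil\tau/B\rceil)$ always works (Appendix A).

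Fix $F_0>0$ with $f(\bar x^0)-f^*\le F_0$. Set $\Gamma=F_0+L\sigma^2/2$ and $r^2=\frac1n\sum_i\|x_i^0-\bar x^0\|^2$. Define

$$\mathcal E=\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2,\qquad \mathcal B(a,b)=\frac{4F_0}{\gamma K}+\frac{2\gamma L\sigma^2}{n}+300\gamma^2L^2(\sigma^2a^2+\zeta^2b^2).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and put $a=\sqrt{2R}/\theta$ and $b=H=6R/\theta$. If $\gamma LH\le1/24$, then*

$$\mathcal E\le\mathcal B(a,b)+600L^2H^2r^2/K.\tag{1}$$

*In particular, the step-size $\gamma=\sqrt{n/K}$ gives*

$$\mathcal E\le\frac{12\,\Gamma}{\sqrt{nK}}\tag{2}$$

*whenever*

$$K\ge\max\Big\{576\,nL^2H^2,\ \frac{1500\,nL^4\,(n\sigma^2a^2+n\zeta^2b^2+2H^2r^2)^2}{\Gamma^2}\Big\}.\tag{3}$$

All proofs are in the appendices. The proof also bounds the consensus error $12L^2\|z-\bar x\|_K^2$ by the right side of (1).

Inequality (2) is the conclusion of Theorem 1 of Assran et al. The table compares the guarantees at equal $R$, omitting factors polynomial in $n$ and $R$. The earlier papers take $R=(\tau+1)\Delta B$, with $\Delta$ the diameter of the union graphs.

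| Analysis | Coefficient of $1/K$ | Resulting transient time |
|---|---|---|
| Assran et al. (2019) | $d\,\eta^{-4R}$ | $d^2\eta^{-8R}$ |
| Nguyen & He (2026), no delays | $\eta^{-4R}$ | $\eta^{-8R}$ |
| Theorem 1 | $\eta^{-2R}$ | $\eta^{-4R}$ |

A particular network may behave much better than its mixing parameters suggest. Call $H\ge1$ a *memory* of the network if

$$\sum_{k>s}\sum_{i\in[n]}|A_{ij}(k,s)|\,e^{(k-s)/H}\le H\qquad\text{for all }j,s.$$

Every network satisfying Assumption 3 has one, by Lemma 5. With $\rho=\gamma L$, define the moving average

$$(\mathcal Sv)_k=\sum_{s<k}\omega_{k,s}v_s,\qquad \omega_{k,s}=\rho(1-\rho)^{k-1-s}.$$

Let $\alpha_i^k=(\sum_{s<k}\sum_jA_{ij}(k,s)^2)^{1/2}$ and $\mathcal H=\{h\in\mathbb R^n:\sum_jh_j=0,\ \sum_jh_j^2\le n\}$. Treating each $h\in\mathcal H$ as an input that is constant in time, set

$$a_*=\|\mathcal S\langle\alpha\rangle\|_K,\qquad \underline b=\max_{h\in\mathcal H}\|\mathcal S\langle\mathcal Ah\rangle\|_K,\qquad \overline b=\Big\|\max_{h\in\mathcal H}\mathcal S\langle\mathcal Ah\rangle\Big\|_K.$$

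The last maximum is taken separately at each time. These three numbers depend only on the network, $\rho$ and $K$.

Let $\mathcal W(\gamma,K)$ be the supremum of $\mathcal E$ on the given network, over all problems that satisfy Assumptions 1–2 and start from a common point with gap at most $F_0$.

**Theorem 2.** *Let the network have memory $H$, and let $\gamma LH\le1/24$.*

*(i) Under Assumptions 1–2, the conclusions of Theorem 1 hold with this $H$ and with $(a,b)=(a_*,\overline b)$.*

*(ii) If $\gamma LK\ge1$, then $c\,\mathcal B(a_*,\underline b)\le\mathcal W(\gamma,K)\le\mathcal B(a_*,\overline b)$.*

*(iii) Always $\underline b\le\overline b\le\sqrt n\,\underline b$. If $\gamma LK\ge1$ and $(\mathbf P^k)$ has a period $T$, not necessarily minimal, with $H\log(2nH)\le T\le1/(4\gamma L)$, then*

$$\overline b\le C(\underline b+H^2e^{-T/H}).$$

The next result shows that Theorem 1 is sharp. Let $\mathcal W^*$ be the supremum of $\mathcal W$ over all $(R,\theta)$-mixing networks on $n$ nodes. The *transient time* of a class of networks is the least $K^*$ such that $\mathcal W(\sqrt{n/K},K)\le12\Gamma/\sqrt{nK}$ for all $K\ge K^*$ and all networks in the class.

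**Theorem 3.** *Let $n,R\ge2$ and $\theta\in(0,1]$.*

*(i) If $1/K\le\gamma L\le\theta/(144R)$, then*

$$\mathcal W^*(\gamma,K)\asymp\frac{F_0}{\gamma K}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\,\frac{\sigma^2R+\zeta^2R^2}{\theta^2}.$$

*(ii) Let $0<\epsilon\le c\min\{LF_0,\ \zeta^2+\sigma^2/R\}$. The least $K_\epsilon$ such that $\inf_{\gamma>0}\mathcal W^*(\gamma,K)\le\epsilon$ for all $K\ge K_\epsilon$ satisfies*

$$K_\epsilon\asymp LF_0\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma\sqrt R+\zeta R}{\theta\,\epsilon^{3/2}}\Big).$$

*(iii) Fix $L,F_0,\sigma,\zeta>0$. For large $n$, the transient time of the $(R,\theta)$-mixing networks is $\Theta(n^3R^4/\theta^4)$. If $B$ divides $\tau$ (including $\tau=0$), the transient time of $\mathcal N(\eta,B,\tau)$ is*

$$\eta^{-(4+o(1))\,n(B+\tau)}\qquad\text{as }n\to\infty\text{ and }\eta\to0.$$

Finally, the heterogeneity bound can be dropped for losses that are bounded below.

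**Corollary 4.** *Replace the bound involving $\zeta$ in Assumption 2 by $f_i^*=\inf f_i>-\infty$ for all $i$. In Theorems 1 and 2(i), condition (3) still implies (2), with $\zeta^2$ replaced by*

$$\zeta_*^2=2L\Big(f^*-\frac1n\sum_if_i^*\Big)+12L\Gamma.$$

## 5. Related Work

Nedić & Olshevsky (2015, 2016) control perturbed PushSum through a constant $1/(\delta(1-\lambda))$, where $\delta$ is the smallest weight and $\lambda$ the contraction rate. Its counterpart in Assran et al. (2019) is $C/(1-q)$. Nguyen & He (2026) give the closest later non-convex bound that we know. It is dimension-free, with $C=4\eta^{-\Delta B}$ and $q=(1-\eta^{\Delta B})^{1/(\Delta B)}$, so it retains the product. Lemma 7 below avoids it.

For doubly stochastic weights, Koloskova et al. (2020) obtain rates of the same shape as Theorem 3(ii). Takezawa et al. (2026) refine the noise term on static symmetric networks to $\frac1n\sum_{l\ge2}\lambda_l^2/(1-\lambda_l^2)$, where the $\lambda_l$ are the eigenvalues of the mixing matrix. In that case their quantity is an upper bound on $a_*^2$. Neither paper covers unbalanced weights.

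Our lower bounds concern SGP with a constant step-size, and other methods can be faster. On static digraphs, Liang et al. (2023) combine gradient tracking with repeated gossip and nearly attain their lower bound for first-order methods. On time-varying digraphs, Wang et al. (2026) show that stochastic Push-Pull can lose linear speedup.

Several tools in the proofs come from earlier work. Splitting off a minorizing measure is Doeblin's method. Weighted quadratic energies for time-varying averaging appear in Touri & Nedić (2014), and small-gain arguments in Nedić et al. (2017). The shifted iterate follows the error-feedback analysis of Stich & Karimireddy (2020). Woodworth et al. (2020) and Glasgow et al. (2022) use piecewise quadratics to turn noise into bias in Local SGD. Bounding heterogeneity by function values follows Khaled & Richtárik (2023).

## 6. Examples

**Static digraphs.** Suppose the weights and link delays are fixed and the graph is strongly connected. Consider the random walk $\mathbf P$ on the states reachable from the nodes. Let $\boldsymbol\pi$ be its stationary law, and let $M_{ij}$ be the expected first time $t\ge1$ at which the walk from $j$ visits $i$.

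The fundamental-matrix identity (Kemeny & Snell, 1960) says that $\sum_{t\ge1}(\Phi_{ij}(t,0)-\boldsymbol\pi_i)+\boldsymbol\pi_iM_{ij}$ does not depend on $j$. Since $w^k\to n\boldsymbol\pi$, we get $(\mathcal Ah)_i^k\to-\frac1n\sum_jM_{ij}h_j$ uniformly on $\mathcal H$. For fixed $\gamma$ and $K\to\infty$, both $\underline b$ and $\overline b$ therefore tend to

$$\max_{h\in\mathcal H}\frac1{n^2}\sum_i\Big|\sum_jM_{ij}h_j\Big|.$$

Mean first-passage times thus determine the cost of heterogeneity.

**Fixed and varying delays.** Suppose also that every self-weight equals $p_0$. By Wald's identity, delaying every link by $\tau$ multiplies this limit by exactly $1+\tau(1-p_0)$. Varying delays, in contrast, can cost a factor exponential in $\tau$, by Theorem 3(iii).

## 7. Conclusion

Small push-sum weights and slow mixing together cost SGP one exponential factor in the worst case, and this factor is unavoidable. On individual networks, two questions remain open: the gap of up to $\sqrt n$ between $\underline b$ and $\overline b$ without periodicity, and the exact error for step-sizes above $1/(24LH)$.

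# Supplementary Material

## A. Communication Topologies

**Connectivity implies mixing.** Take a network in $\mathcal N(\eta,B,\tau)$ and let $\Lambda=B(1+\lceil\tau/B\rceil)$. Start from any state at time $s$. At some multiple of $B$ no later than $s+\Lambda$, a node has been reached. Reached nodes stay reached, because of the self-loops.

In each further $\Lambda$ iterations, some message leaves the reached set and is delivered, unless that set is already $[n]$. Hence the node rows of $\Phi(s+n\Lambda,s)$ are positive. Positive entries of a product of $R$ matrices are at least $\eta^R$, and $w_i^k\ge\eta^k$. So Assumption 3 holds with $\theta=\eta^R$.

**Lemma 5.** *Suppose $w_i^k\ge\delta$ for all $i,k$, and every $\Phi(s+R,s)$ contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-\theta$. Then $H=5R/(\delta\theta)$ is a memory, as is any larger number. Under Assumption 3 this applies with $\delta=\theta$.*

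*Proof.* Let $\mathbf e_j$ be the $j$th coordinate vector. We have

$$A_{ij}(k,s)=\big[\Phi(k,s)(\mathbf e_j-w^s/n)\big]_i\big/w_i^k,\tag{4}$$

so $\sum_i|A_{ij}(k,s)|\le\frac2\delta(1-\theta)^{\lfloor(k-s)/R\rfloor}$. Since $R/H\le\theta/5$, the weighted sum in the definition of a memory is at most

$$\frac{2R}\delta\,\frac{e^{1/5}}{1-e^{-4\theta/5}}\le\frac{2R}{\delta\theta}\,\frac{e^{1/5}}{1-e^{-4/5}}\le H.$$

Under Assumption 3, the contraction follows from the splitting (8) below. ∎

**An averaging bound.** Let $\rho T\le1/4$ and $\rho K\ge1$. If a sequence $v\ge0$ has mean at least $\bar v$ on every block $[lT,(l+1)T)$ with $l\ge1$, then

$$\|\mathcal Sv\|_K\ge\bar v/50.\tag{5}$$

Indeed, for $k\ge3K/4$ the interval $[k-3/(4\rho),k)$ contains such blocks of total length at least $1/(4\rho)$. On this interval $\omega_{k,s}\ge\rho/4$. Thus $(\mathcal Sv)_k\ge\bar v/16$ for at least $K/8$ indices $k<K$.

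**The reset network.** Let $q_i=\theta/n$ for $i<n$ and $q_n=1-(n-1)\theta/n$. Take $P^k=q\mathbf 1^\top$ when $k\equiv-1\pmod R$ and $P^k=I$ otherwise, with no delays. This network is $(R,\theta)$-mixing.

If $[s,k)$ contains a reset, then $A(k,s)=0$. Otherwise $A_{ij}(k,s)=\mathbb 1_{i=j}/w_i^k-1/n$, with absolute column sums at most $2/\theta$. Hence $6R/\theta$ is a memory.

Let $k\ge R$, $t=k\bmod R$ and $i<n$. Then $w_i^k=\theta$, so

$$\alpha_i^k\ge\sqrt t/(2\theta),\qquad (\mathcal Ah)_i^k=th_i/\theta\quad(h\in\mathcal H).$$

Choose $h$ with alternating entries $\pm1$ on the first $2\lfloor n/2\rfloor$ nodes and zero on any remaining node. For $n,R\ge2$, $\rho R\le1/4$ and $\rho K\ge1$, inequality (5) gives

$$a_*\ge c\sqrt R/\theta,\qquad \underline b\ge cR/\theta.\tag{6}$$

**The delayed chain.** Let $B$ divide $\tau$ and let $\eta\le1/3$. Put $\Lambda=B+\tau$ and $p=(n-1)\Lambda$, and assume $p\ge6$. The network is as follows.

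- Each node $i\ge2$ keeps the fraction $\eta$ at every iteration.
- When $k\equiv-1\pmod B$, each node $i<n$ sends the fraction $\eta$ to node $i+1$.
- All remaining mass goes to node 1.
- Phase $i$ consists of the times with $k\bmod p\in[(i-1)\Lambda,i\Lambda)$. Messages sent on $i\to i+1$ during phase $i$ are delivered in the last iteration of that phase. No other message is delayed.

The delays are at most $\Lambda-B=\tau$, so this network lies in $\mathcal N(\eta,B,\tau)$.

For $k$ in phase $i$, let $W_k=\sum_{j=i+1}^nw_j^k$. Each of these nodes sends all but at most a fraction $2\eta$ of its mass to node 1. No mass enters the set during the phase. At the start of the next phase, the delayed mass arrives at node $i+1$, which has just left the set. Thus $W_{k+1}\le2\eta W_k$ within each period.

At times $k\equiv-1\pmod p$ we therefore have $w_n^k\le n(2\eta)^{p-1}$, and

$$\alpha_n^k\ge A_{nn}(k,k-1)=\frac\eta{w_n^k}-\frac1n\ge\frac{(2\eta)^{2-p}}{4n}.$$

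For $\rho p\le1/4$ and $\rho K\ge1$, inequality (5) gives

$$a_*\ge c\,a_0,\qquad a_0=(2\eta)^{2-p}/(n^2p).\tag{7}$$

After $\tau+1$ steps, node 1 holds at least the fraction $\eta^{\tau+1}$ of the mass from any state, so zero-sum vectors contract by $1-\eta^{\tau+1}$. Also $w_i^k\ge\eta^{n\Lambda}$. By Lemma 5, $H=5\Lambda\eta^{-(n+1)\Lambda}$ is a memory, and $H\ge p$.

## B. Proofs of Theoretical Guarantees

Section B.1 bounds the operator $\mathcal A$. Section B.2 reduces convergence to one inequality for the disagreement. Section B.3 proves the main results.

**Preliminary results.** Young's convolution inequality gives $\|\mathcal Sv\|_K\le\|v\|_K$. Orthogonality of the sampling errors gives $\mathbb E\|(\mathcal A\xi)_i^k\|^2\le\sigma^2(\alpha_i^k)^2$. All second moments below are finite, because the gradients are Lipschitz and the node weights are positive.

**Splitting the mixing matrices.** Under Assumption 3,

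$$\Phi(s+R,s)=\frac\theta n\mathbf 1\mathbf 1_\Omega^\top+Q_s,\qquad w^{s+R}=\theta\mathbf 1+Q_sw^s,\tag{8}$$

where $\mathbf 1_\Omega$ is the all-ones vector on $\Omega$ and $Q_s\ge0$ has column sums $1-\theta$. On zero-sum vectors, $\Phi(s+R,s)$ acts as $Q_s$.

### B.1 Important Upper Bounds

**Lemma 6.** *Under Assumption 3, $(\alpha_i^k)^2\le2R/\theta^2$.*

*Proof.* Fix $k$. For $s\le k$ and $l=\lfloor(k-s)/R\rfloor$, let

$$\tilde Q_s=\Phi(k,s+lR)\,Q_{s+(l-1)R}\cdots Q_s.$$

This matrix has column sums $(1-\theta)^l$. It is entrywise at most $\Phi(k,s)$ and agrees with it on zero-sum vectors.

By (8), $\tilde Q_sw^s=\theta\tilde Q_s\mathbf 1+\tilde Q_{s-R}w^{s-R}$ for $s\ge R$. For $s<R$ we have $\tilde Q_sw^s\ge\theta\tilde Q_s\mathbf 1$, and for $s>k-R$ we have $\tilde Q_sw^s=w^k$. Telescoping in each residue class modulo $R$ gives

$$\theta\sum_{s\le k}\tilde Q_s\mathbf 1\le Rw^k.$$

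Fix $i$. By (4), $A_{ij}(k,s)=U_{js}-V_s/n$, where $U_{js}=(\tilde Q_s)_{ij}/w_i^k$ and $V_s=(\tilde Q_sw^s)_i/w_i^k$ are nonnegative. They satisfy

$$U_{js}\le1/\theta,\qquad \sum_{j,s}U_{js}\le R/\theta,\qquad V_s\le\min\{1,\ n(1-\theta)^l/\theta\}.$$

Hence $(\alpha_i^k)^2\le\sum_{j,s}U_{js}^2+\frac1n\sum_sV_s\le2R/\theta^2$. ∎

The next lemma is the source of the improvement. The mass $\theta\mathbf 1$ in (8) makes a *weighted* energy drop by $\theta$ times the *unweighted* squared disagreement. This avoids paying again for the smallest weight when converting between the two norms.

**Lemma 7.** *Under Assumption 3, $\|\mathcal Au\|_K\le(6R/\theta)\|u\|_K$ for every array $u$.*

*Proof.* It suffices to treat deterministic scalar inputs.

*Energy.* For $v\in\mathbb R^\Omega$ vanishing wherever $w^k$ does, let $E_k(v)=\sum_mv_m^2/w_m^k$, with $0/0=0$. For any nonnegative matrix $Q$ with column sums at most one, Cauchy–Schwarz gives

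$$\sum_m\frac{(Qv)_m^2}{(Qw^k)_m}\le E_k(v).\tag{9}$$

So $\mathcal D_k(v)=E_k(v)-E_{k+1}(\mathbf P^kv)$ is a positive semidefinite quadratic form.

Write $|v|_k^2=\sum_{i\in[n]}(v_i/w_i^k)^2$, so that $|v|_k^2\le E_k(v)/\theta$. Let $v$ have zero sum, and put $\tilde v=\Phi(k,k-R)v=Q_{k-R}v$. Apply (9) to $Q_{k-R}$, using $Q_{k-R}w^{k-R}=w^k-\theta\mathbf 1$ and $\frac1{w-\theta}\ge\frac1w+\frac\theta{w^2}$. If $w_i^k=\theta$, then $\tilde v_i=0$ and that term vanishes. We obtain

$$\theta|\tilde v|_k^2\le E_{k-R}(v)-E_k(\tilde v).\tag{10}$$

*Total dissipation.* Put $v^s=u^s-\frac1n(\sum_ju_j^s)w^s$. This vector has zero sum, and

$$E_s(v^s)=E_s(u^s)-\frac1n\Big(\sum_ju_j^s\Big)^2\le\|u^s\|^2/\theta.$$

Let $y^0=0$ and $y^{k+1}=\mathbf P^k(y^k+v^k)$. By (4), $y_i^k/w_i^k=(\mathcal Au)_i^k$. Since $y^t$ has zero sum,

$$d_t:=\mathcal D_t(y^t+v^t)=E_t(y^t)-E_{t+1}(y^{t+1})+2\sum_i(\mathcal Au)_i^tu_i^t+E_t(v^t).$$

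Set $\chi^2=\sum_{k<K}|y^k|_k^2$ and $U^2=\sum_{k<K}\|u^k\|^2$. Summing over $t$ gives

$$\sum_{t<K}d_t\le2\chi U+U^2/\theta.\tag{11}$$

*Dissipation controls the output.* Fix $k\ge R$ and let $I=\{k-R,\dots,k-1\}$. Put $\tilde y^t=\Phi(t,k-R)y^{k-R}$. For $t\in I$,

$$\tilde y^t=(y^t+v^t)-\sum_{s=k-R}^t\Phi(t,s)v^s.$$

For each $s\in I$, telescoping gives $\sum_{t=s}^{k-1}\mathcal D_t(\Phi(t,s)v^s)\le E_s(v^s)$. Now use (10) and the triangle inequality for the seminorm $(\sum_{t\in I}\mathcal D_t)^{1/2}$:

$$\sqrt\theta\,|\tilde y^k|_k\le\Big(\sum_{t\in I}\mathcal D_t(\tilde y^t)\Big)^{1/2}\le\Big(\sum_{t\in I}d_t\Big)^{1/2}+\frac1{\sqrt\theta}\sum_{s\in I}\|u^s\|.$$

Moreover, $y^k=\tilde y^k+\sum_{s\in I}\Phi(k,s)v^s$ and $|\Phi(k,s)v^s|_k\le\|u^s\|/\theta$. Therefore

$$|y^k|_k\le\Big(\frac1\theta\sum_{t\in I}d_t\Big)^{1/2}+\frac2\theta\sum_{s\in I}\|u^s\|.$$

This also holds for $k<R$, with negative indices omitted, since then $y^k=\sum_{s<k}\Phi(k,s)v^s$.

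Taking the $\ell_2$ norm over $k<K$ and using (11),

$$\chi\le\sqrt{R/\theta}\,\big(2\chi U+U^2/\theta\big)^{1/2}+2RU/\theta.$$

Write $\chi=\beta RU/\theta$. Then $\beta\le\sqrt{2\beta+1}+2$, so $\beta\le3+\sqrt6<6$. ∎

**Lemma 8.** *If $H$ is a memory and $\rho H\le1/2$, then $(\mathcal S\langle\mathcal Au\rangle)_k\le H(\mathcal S\langle u\rangle)_k$ for all $u$ and $k$.*

*Proof.* For $s<t<k$, we have $\omega_{k,t}=\omega_{k,s}(1-\rho)^{-(t-s)}\le\omega_{k,s}e^{(t-s)/H}$. Apply the triangle inequality to $(\mathcal Au)_i^t$ and sum first over $t$ and $i$. ∎

### B.2 Towards the Proof of the Main Theorems

Let $e_i^k=z_i^k-\bar x^k$. Unrolling the iteration gives

$$e=\iota-\gamma\mathcal Ag,\qquad \iota_i^0=x_i^0-\bar x^0,\qquad \iota_i^k=\sum_jA_{ij}(k,0)\iota_j^0\quad(k\ge1).\tag{12}$$

Put $G_k=\nabla f(\bar x^k)$, $\varepsilon_k=\frac1n\sum_i\nabla f_i(z_i^k)-G_k$ and $\bar\xi_k=\frac1n\sum_i\xi_i^k$. Then

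$$\bar x^{k+1}=\bar x^k-\gamma(G_k+\varepsilon_k+\bar\xi_k),\qquad \|\varepsilon_k\|\le L\langle e\rangle_k.$$

Define

$$D=L\,\mathcal S\langle e\rangle,\qquad \hat x^k=\bar x^k+\frac{(\mathcal S\varepsilon)_k}L,\qquad h_j^k=\nabla f_j(\hat x^k)-\nabla f(\hat x^k),\qquad \zeta_k^2=\frac1n\sum_j\|h_j^k\|^2.$$

Since $L\|\hat x^k-\bar x^k\|\le D_k$, smoothness gives, for $s\le k$,

$$\|\nabla f_j(z_j^s)-h_j^k\|\le\|G_k\|+2D_k+L\|e_j^s\|+L\|\bar x^s-\bar x^k\|.\tag{13}$$

Finally, set $\nu^2=\rho\sigma^2/n$ and $X=\rho\sigma a+\sqrt{\pi/2}\,\rho\zeta b+LHr\sqrt{2/K}$.

**Lemma 9.** *Let $\rho\le1/4$. Suppose a finite number $\mathsf D\ge\|D\|_K$ satisfies*

$$\mathsf D\le X+\tfrac1{24}\big(2\|G\|_K+4\mathsf D+\nu\big).\tag{14}$$

*Let $J=2F_0/(\gamma K)+\nu^2+12\mathsf D^2$. Then $\mathcal E\le J$, and $J$ is at most the right side of (1). Moreover, $\mathbb Ef(\hat x^k)-f^*\le\gamma KJ/2$ for $k\le K$.*

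*Proof.* Let $v=\mathcal S\varepsilon$. From $v_{k+1}=(1-\rho)v_k+\rho\varepsilon_k$ we get

$$\hat x^{k+1}=\hat x^k-\gamma(G_k+v_k+\bar\xi_k).$$

Both $\|v_k\|$ and $\|\nabla f(\hat x^k)-G_k\|$ are at most $D_k$. Hence

$$\nabla f(\hat x^k)^\top(G_k+v_k)\ge\tfrac34\|G_k\|^2-5D_k^2,\qquad \tfrac\rho2\|G_k+v_k\|^2\le\tfrac14(\|G_k\|^2+D_k^2).$$

Smoothness now yields

$$\mathbb Ef(\hat x^{k+1})\le\mathbb Ef(\hat x^k)-\tfrac\gamma2\mathbb E\|G_k\|^2+6\gamma\,\mathbb ED_k^2+\tfrac\gamma2\nu^2.$$

Summing from $\hat x^0=\bar x^0$ proves $\mathcal E=\|G\|_K^2\le J$ and the bound on function values.

By (14), $\mathsf D\le1.2X+0.1\sqrt J+0.05\nu$. So $12\mathsf D^2\le51.84X^2+0.36J+0.09\nu^2$, which gives

$$J\le4F_0/(\gamma K)+2\nu^2+81X^2.$$

Apply Cauchy–Schwarz to the three terms of $X$, and use $81(2+\pi/2)<300$. ∎

### B.3 Proofs of Main Theorems

#### B.3.1 Proof of Theorem 1

Take $\mathsf D=L\|e\|_K\ge\|D\|_K$. In (12), split

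$$g_j^k=\xi_j^k+h_j^k+\big(\nabla f_j(z_j^k)-h_j^k\big).$$

Lemma 6 gives $\|\mathcal A\xi\|_K\le\sigma a$. Lemma 7 gives $\|\mathcal Ah\|_K\le b\zeta$ and $\|\iota\|_K^2\le(1+H^2)r^2/K$. For the last part of the split, use Lemma 7 and (13) with $s=k$. Altogether,

$$\mathsf D\le X+\rho H(\|G\|_K+3\mathsf D).$$

This implies (14), and Lemma 9 proves (1).

For $\gamma=\sqrt{n/K}$, the first condition in (3) is $\rho H\le1/24$. The right side of (1) equals

$$\frac{4\Gamma}{\sqrt{nK}}+\frac{300L^2}{K}\big(n\sigma^2a^2+n\zeta^2b^2+2H^2r^2\big).$$

The second condition in (3) makes the last term at most $8\Gamma/\sqrt{nK}$. ∎

#### B.3.2 Proof of Theorem 2

**Part (i).** Fix $k$. For all $s<k$, split $g_j^s=\xi_j^s+h_j^k+(\nabla f_j(z_j^s)-h_j^k)$. The middle input is now constant in $s$. We bound the contributions to $D_k$ in (12) one at a time.

*Initial values.* By Lemma 8, $(\mathcal S\langle\iota\rangle)_k\le\omega_{k,0}(1+H)r$ for $k\geq1$. Since $\sum_{k\geq1}\omega_{k,0}^2\le\rho$, we get $L\|\mathcal S\langle\iota\rangle\|_K\le LHr\sqrt{2/K}$.

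*Noise.* Minkowski's inequality gives $\|\mathcal S\langle\mathcal A\xi\rangle\|_K\le\sigma a_*$.

*Heterogeneity.* Let $b_k=\max_{h\in\mathcal H}(\mathcal S\langle\mathcal Ah\rangle)_k$. For an auxiliary standard Gaussian vector $N$, we have $\|v\|=\sqrt{\pi/2}\,\mathbb E_N|N^\top v|$. Apply the definition of $b_k$ to the scalars $N^\top h_j^k$, then use Jensen's inequality. On every sample path,

$$(\mathcal S\langle\mathcal Ah^k\rangle)_k\le\sqrt{\pi/2}\;b_k\zeta_k.$$

Since $b_k$ is deterministic and $\mathbb E\zeta_k^2\le\zeta^2$, this sequence has norm at most $\sqrt{\pi/2}\,\zeta\overline b$.

*Remainder.* By Lemma 8 and (13), its contribution to $D_k$ is at most

$$\rho H\Big(\|G_k\|+3D_k+L\sum_{s<k}\omega_{k,s}\|\bar x^k-\bar x^s\|\Big).$$

Expand the increments of $\bar x$ and use $\rho\sum_{s\le t}\omega_{k,s}\le\omega_{k,t}$. The last term in the parentheses is then at most

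$$\sum_{t<k}\omega_{k,t}\|G_t\|+D_k+Z_k,\qquad Z_k=\rho\sum_{s<k}\omega_{k,s}\Big\|\sum_{t=s}^{k-1}\bar\xi_t\Big\|.$$

By Jensen's inequality, $\mathbb EZ_k^2\le\rho^2\sum_s\omega_{k,s}(k-s)\sigma^2/n\le\nu^2$.

Adding the four contributions proves (14) with $\mathsf D=\|D\|_K$. Lemma 9 gives (1), and (2) follows as before.

**Part (ii).** The upper bound is part (i) with $r=0$. For the lower bound we use one-dimensional problems. Let $\mathcal W_0\le\mathcal W$ be the supremum over problems started at a minimizer of $f$.

*The network terms.* For a sign $\varsigma$ and $h\in\mathcal H$, take

$$f'(x)=\tfrac L3(2x+\varsigma|x|),\qquad f_i'=f'+\zeta h_i,\qquad x_i^0=0.$$

Let the $\xi_i^k$ be independent $N(0,\sigma^2)$ variables, or all zero. The slopes of $f'$ lie in $[L/3,L]$.

Write $e=e^\circ+e'$, where $e^\circ=-\gamma\mathcal A(\zeta h+\xi)$ and $e'=-\gamma\mathcal Af'(z)$. Define the deterministic sequences

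$$V=\mathcal S\,\mathbb E\langle e^\circ\rangle,\qquad V'=\mathcal S\,\mathbb E\langle e'\rangle,\qquad Y=\mathcal S\,\mathbb E|\bar x|,\qquad \ell=\mathcal S\,\mathbb E\,\tfrac1n\textstyle\sum_ie_i^\circ.$$

Lemma 8 gives $V'\le(Y+V+V')/24$, so $V'\le(Y+V)/23$. The recursion for $\bar x$ gives

$$\mathbb E\bar x=\mathcal S\,\mathbb E\Big[\bar x-\frac1{nL}\sum_if'(z_i)\Big].$$

At each node and time, $f'(z_i)=f'(e_i^\circ)+\lambda L(\bar x+e_i')$ for some $\lambda\in[0,1]$. Hence, pointwise in time,

$$\big|\mathbb E\bar x+\tfrac13(2\ell+\varsigma V)\big|\le Y+V'.$$

Neither $\ell$ nor $V$ depends on $\varsigma$, so one of the two signs satisfies $\|2\ell+\varsigma V\|_K\ge\|V\|_K$. For that sign, using $\|Y\|_K\le\|\bar x\|_K$,

$$\big(\tfrac13-\tfrac1{23}\big)\|V\|_K\le\big(2+\tfrac1{23}\big)\|\bar x\|_K.$$

Therefore $\|G\|_K\ge\frac L3\|\bar x\|_K\ge\frac L{24}\|V\|_K$.

Without noise, the best choice of $h$ gives $\|V\|_K=\gamma\zeta\underline b$. With noise and $h=0$, we have $\|V\|_K=\sqrt{2/\pi}\,\gamma\sigma a_*$. Thus

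$$\mathcal W_0\ge c\rho^2(\sigma^2a_*^2+\zeta^2\underline b^2).\tag{15}$$

*The variance term.* Take $f_i=Lx^2/2$, $x_i^0=0$ and the same Gaussian noise. Then $G=-\mathcal S\varepsilon-\mathcal S\bar\xi$. Lemma 8 gives $\|D\|_K\le\rho\sigma a_*+(\|G\|_K+\|D\|_K)/24$. Together with (15),

$$\|\mathcal S\bar\xi\|_K\le\|G\|_K+\|D\|_K\le C\sqrt{\mathcal W_0}.$$

For $k\ge K/2$, we have $\mathbb E(\mathcal S\bar\xi)_k^2=\nu^2\frac{1-(1-\rho)^{2k}}{2-\rho}\ge\nu^2/4$. So $\mathcal W_0\ge c\nu^2$.

*The initial gap.* Take $f_i=\mu x^2/2$ with $\mu=1/(\gamma K)\le L$, no noise, and the common start $x^0=\sqrt{2F_0/\mu}$. Run SGP with any step-size $\gamma'\le\gamma$. The definition of a memory gives $\sum_{k<K}\langle e\rangle_k\le\frac1{24}\sum_{k<K}\langle z\rangle_k$. Hence, for $k<K$,

$$|\bar x^k-x^0|\le\gamma'\mu\sum_{t<K}\langle z\rangle_t\le\tfrac{24}{23}\|\bar x\|_K.$$

It follows that $x^0\le3\|\bar x\|_K$, so $\mathcal E=\mu^2\|\bar x\|_K^2\ge2F_0/(9\gamma K)$. The three lower bounds together prove (ii).

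*Other step-sizes.* Let $\gamma'=\lambda\gamma$ with $\lambda\ge1$. Replacing $f_i(x)$ by $\lambda f_i(x/\lambda)$ preserves Assumptions 1–2. With step-size $\gamma'$ and a rescaled start, the iterates are multiplied by $\lambda$ and all gradients are unchanged. So $\mathcal W_0$ is nondecreasing in the step-size. Combined with the preceding paragraph, this gives, for every $\gamma'>0$,

$$\mathcal W(\gamma',K)\ge c\min\Big\{\frac{F_0}{\gamma K},\ \nu^2+\rho^2(\sigma^2a_*^2+\zeta^2\underline b^2)\Big\},\tag{16}$$

where the right side is evaluated at $\gamma$.

**Part (iii).** Clearly $\underline b\le\overline b$. The map $h\mapsto(\mathcal S\langle\mathcal Ah\rangle)_k$ is a seminorm. Take an orthogonal basis $u_1,\dots,u_{n-1}$ of the zero-sum space with $\|u_l\|^2=n$. Cauchy–Schwarz gives $b_k^2\le\sum_l(\mathcal S\langle\mathcal Au_l\rangle)_k^2$, so $\overline b^2\le n\underline b^2$.

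Now let the network be periodic, and put $\delta=H^2e^{-T/H}$. Let $k\ge T$, and let $m\geq0$ be a multiple of $T$. Since $w^k=\Phi(k+m,m)\mathbf 1$ and $He^{-k/H}\le1/(2n)$,

$$\frac{w_i^k}{w_i^{k+m}}=1+\sum_jA_{ij}(k+m,m)\in\big[\tfrac12,\tfrac32\big].$$

For $h\in\mathcal H$, periodicity also gives

$$(\mathcal Ah)_i^{k+m}=\frac{w_i^k}{w_i^{k+m}}(\mathcal Ah)_i^k+\sum_{s<m}\sum_jA_{ij}(k+m,s)h_j.$$

Averaged over $i$, the absolute value of the last sum is at most $\sum_{t>k}He^{-t/H}\le\delta$.

Let $\Psi_l(h)$ be the mean of $\langle\mathcal Ah\rangle$ over $[lT,(l+1)T)$. We have shown that

$$\tfrac12\Psi_1-\delta\le\Psi_l\le\tfrac32\Psi_1+\delta\qquad(l\ge1).$$

The weights $\omega_{k,t}$ change by a factor of at most two over $2T$ consecutive indices. So for $k\ge2T$, uniformly in $h\in\mathcal H$,

$$(\mathcal S\langle\mathcal Ah\rangle)_k+\delta\ \asymp\ \Psi_0(h)\sum_{t<T}\omega_{k,t}+\Psi_1(h)\sum_{T\le t<k}\omega_{k,t}+\delta.$$

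Here an incomplete last block contributes at most $\rho T(\frac32\Psi_1+\delta)$, and the complete block before it has total weight at least $\rho T/2$.

Let $h'$ and $h''$ maximize $\Psi_0$ and $\Psi_1$, respectively. For $k\ge2T$,

$$b_k\le C\big[(\mathcal S\langle\mathcal Ah'\rangle)_k+(\mathcal S\langle\mathcal Ah''\rangle)_k+\delta\big].$$

For $k<2T$, we have $b_k\le2b_{k+2T}$ and $k+2T<4T\le K$. Squaring and averaging gives $\overline b\le C(\underline b+\delta)$. ∎

#### B.3.3 Proof of Theorem 3

**Part (i).** The upper bound is Theorem 1. For the lower bound, apply Theorem 2(ii) to the reset network, which has memory $6R/\theta$, and use (6).

**Part (ii).** Let $\phi(\gamma)$ be the sum of the last two terms in part (i). At $\gamma L=\theta/(144R)$, it is at least $(\zeta^2+\sigma^2/R)/144^2$. Fix a universal $\lambda>0$. If the constant in the restriction on $\epsilon$ is small enough, the solution of $\phi(\gamma)=\lambda\epsilon$ satisfies $\gamma L\le\theta/(144R)$ and

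$$\frac1{\gamma L}\asymp\frac{\sigma^2}{n\epsilon}+\frac{\sigma\sqrt R+\zeta R}{\theta\sqrt\epsilon}.$$

With $\lambda$ small, Theorem 1 gives error at most $\epsilon$ for all $K\ge8F_0/(\gamma\epsilon)$.

With $\lambda$ large, take $K=\lfloor c'F_0/(\gamma\epsilon)\rfloor$ for a small universal $c'$. The restriction $\epsilon\le cLF_0$ ensures $\gamma LK\ge1$. By (6) and (16), every step-size has worst-case error at least $2\epsilon$ on the reset network.

**Part (iii).** Both upper bounds follow from (3). For the second, take $R=n(B+\tau)$ and $\theta=\eta^R$.

For the lower bounds, let $\gamma=\sqrt{n/K}$ and suppose $K\ge576nL^2H^2$. For large $n$ we have $\gamma LK\ge1$, so Theorem 2(ii) gives

$$\mathcal W\ge cnL^2(\sigma^2a_*^2+\zeta^2\underline b^2)/K.$$

Let $c'>0$ be small, depending only on $L,F_0,\sigma,\zeta$.

On the reset network, take $K=\lfloor c'n^3R^4/\theta^4\rfloor$. For large $n$ this satisfies $K\ge576nL^2H^2$, and (6) gives $\mathcal W>12\Gamma/\sqrt{nK}$.

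On the delayed chain, take $K=\lfloor c'n^3a_0^4\rfloor=\eta^{-(4+o(1))n(B+\tau)}$. This eventually exceeds $576nL^2H^2=\eta^{-(2+o(1))n(B+\tau)}$, and (7) gives the same violation. ∎

#### B.3.4 Proof of Corollary 4

The proofs of (1) use heterogeneity only through $\mathbb E\zeta_k^2\le\zeta^2$ for $k<K$. They therefore apply with the finite number $u=\max_{k<K}\mathbb E\zeta_k^2$ in place of $\zeta^2$.

Smoothness gives $\|\nabla f_j\|^2\le2L(f_j-f_j^*)$. By Lemma 9,

$$u\le2L\Big(f^*-\frac1n\sum_jf_j^*\Big)+\rho KJ\le\varphi(u),$$

where $\varphi(u)$ is obtained by replacing $J$ with the right side of (1) at $\zeta^2=u$. The function $\varphi$ is affine and nondecreasing, with $\varphi(0)>0$.

Since $\rho K=L\sqrt{nK}$, condition (3) with $\zeta_*$ gives $\varphi(\zeta_*^2)\le\zeta_*^2$. So $\varphi$ has slope less than one, and its fixed point is at most $\zeta_*^2$. The inequality $u\le\varphi(u)$ then forces $u\le\zeta_*^2$, and (2) follows. ∎
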